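# On the price of stability certificates for Gated Recurrent Units neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the infinity-norm condition of Bonassi, Farina and Scattolini for the Incremental Input-to-State Stability (δISS) of Gated Recurrent Units (GRUs) costs in model size. Size accounts for the number of neurons and the logarithm of the weights, and errors are worst-case over all inputs, after a transient. A single certified layer approximates every continuous δISS plant on a box, with size polylogarithmic in the accuracy if the plant is analytic and exponentially δISS. Nevertheless, the condition has an exponential price at every fixed depth. We exhibit a scalar contraction that a contractive two-neuron GRU reproduces within $\varepsilon$ with size $O(\log(1/\varepsilon))$, while the smallest certified GRU with $M$ layers has size $\varepsilon^{-\Theta(1/M)}$, up to logarithmic factors. The lower bound follows from an oscillation estimate that is polynomial in the time horizon and, at fixed depth, has the optimal exponent in the number of neurons.

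## 1. Introduction

Gated Recurrent Units (GRUs, [2]) are common black-box models in data-driven control. When a model is δISS, its predictions forget the initialization, which helps in designing observers and predictive controllers [3]. Bonassi, Farina and Scattolini [1] derived an inequality on the weights of each layer that guarantees this property and can be imposed during training. Conditions for other architectures have followed, see e.g. [4, 5].

Such inequalities reject many stable networks, but this matters only if the accepted networks are worse models. On the basis of a benchmark experiment, [1] suggests that they are not, provided that the plant is itself stable. Miller and Hardt [6] examine the same issue empirically under the name of *price of stability*, and leave open whether imposing stability reduces representational capacity.

Existing approximation results do not settle the question. Echo state networks and state-affine systems are universal for fading-memory filters [7, 8], and a recent result gives universality of continuous-time networks with a prescribed contraction margin [9, Theorem 5.4]. Stable recurrent models can be unrolled into feedforward ones [6, 10]. The lower bounds in [11, 12] come from the memory or the metric entropy of the targets. They do not compare a certified network with a stable network that fails the certificate. We are not aware of an earlier size lower bound of this kind.

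This paper quantifies the price of the condition of [1].

1. It excludes no plant. One certified layer approximates every continuous δISS plant on a box, and does so with polylogarithmic size for analytic, exponentially δISS plants (Theorem 1).
2. At fixed depth it can cost an exponential increase in size. For a first-order plant with a one-sided actuator we determine the depth–size trade-off, up to logarithmic factors and the constant in the exponent (Theorem 3). An exponential gap also occurs at constant accuracy, for a δISS GRU with bounded integer weights (Proposition 2).
3. If the depth is free, the increase is only polynomial in the size and in the settling time of the original GRU (Proposition 1).

The main tool is Theorem 2. In a general stable GRU, each time step can multiply the number of oscillations of the response, as a feedforward layer does. A certified layer multiplies it by a factor that is only polynomial in the length of the run. The same holds whenever the recurrent weights and the transient amplification are polynomially bounded.

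Counting oscillations and generating them by repeated folding are ideas of Telgarsky [13], developed in [14]. Those works count the pieces of semi-algebraic gates, and an unrolled recurrent layer contributes a factor exponential in the horizon. We use instead a subdivision into complex discs, in the spirit of Yomdin [15], and show that stability lets one subdivision serve all time steps at once. For feedforward networks, sigmoids and splines were related in [16].

Section 2 fixes the model. Sections 3 and 4 treat single-layer and deep networks, and Section 5 gives two explicit examples. The longer proofs are in the appendices.

**Notation and preliminaries.** We write $\|\cdot\|$ for the infinity-norm of real or complex vectors and for the induced matrix norm. The element-wise product is $\circ$, and $x^+$ is the value of $x$ at the next instant. The functions $\sigma(t)=1/(1+e^{-t})$ and $\phi=\tanh$ act element-wise, and $\sigma(t)=(1+\phi(t/2))/2$. We put $\ell=\log(1/\varepsilon)$. The letters $c,C$ denote positive constants that may change from line to line, and poly denotes a polynomially bounded quantity. Both are absolute, except in Theorem 1 and its proof, where they depend on the plant.

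## 2. GRU model

A GRU layer with state $x$ and input $v$ is

$$
\begin{aligned}
x^+&=z\circ x+(1-z)\circ\phi\big(W_rv+U_r(f\circ x)+b_r\big),\\
z&=\sigma(W_zv+U_zx+b_z),\qquad f=\sigma(W_fv+U_fx+b_f).
\end{aligned}\tag{1}
$$

As in [1], a network with $M$ layers has $v^1=u$, $v^i=x^{i-1,+}$, and output $y=U_ox^M+b_o$, which we take to be scalar.

**Assumption 1.** The input satisfies $\|u\|\le1$, and each layer is initialized in its unit cube $\mathcal X=\{\|x\|\le 1\}$.

The cube is invariant, so the input of every layer is unity-bounded. The residual of a layer is

$$
\nu=\|U_r\|\Big(\tfrac14\|U_f\|+\bar\sigma_f\Big)+\frac{1+\bar\phi_r}{4(1-\bar\sigma_z)}\|U_z\|-1,\tag{2}
$$

where $\bar\sigma_\star=\sigma(\|[W_\star\ U_\star\ b_\star]\|)$ and $\bar\phi_r=\phi(\|[W_r\ U_r\ b_r]\|)$.

**Definition 1.** A GRU is *certified* if $\nu<0$ in every layer.

Certified GRUs are δISS [1, Corollaries 1 and 2]. This is the least restrictive δISS condition given in [1].

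**Lemma 1.** *In a certified layer:*

*i. the map $x\mapsto x^+$ is a contraction of $\mathcal X$, and remains so if $U_r$ is replaced by $0$;*

*ii. $\|U_r\|<2$, $\|U_z\|<2$, and $\|U_r\|\|U_f\|<4$.*

*Proof.* The proof of [1, Theorem 2] bounds the Lipschitz constant of the $j$-th component by
$$z_j+\tfrac14(1+\bar\phi_r)\|U_z\|+(1-z_j)\|U_r\|\big(\tfrac14\|U_f\|+\bar\sigma_f\big),\qquad z_j\le\bar\sigma_z .$$
This is at most $1+(1-\bar\sigma_z)\nu<1$. Setting $U_r=0$ does not increase $\nu$. The second claim follows from (2), since $\bar\sigma_f,\bar\sigma_z\ge1/2$. ∎

**Definition 2.** Let $N$ be the total number of neurons. Let $B\ge2$ be the least number such that all weight matrices and biases, including those of the output, have norm at most $e^B$. The *size* of the network is $S=\max(N,B)$.

A network of size $S$ may thus have weights as large as $e^S$.

The plants we consider are

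$$\xi^+=F(\xi,u),\qquad y_p=h(\xi),\qquad \xi\in[-1,1]^n,\quad u\in[-1,1]^{n_u},\tag{3}$$

where $F$ and $h$ are continuous and $F$ takes values in $[-1,1]^n$. Of the δISS property we only use that trajectories with a common input satisfy
$$\|\xi_a(k)-\xi_b(k)\|\le\beta(\|\xi_a(0)-\xi_b(0)\|,k),\qquad \beta\in\mathcal{KL}.$$
The plant is *exponentially* δISS if one can take $\beta(r,k)=\mu\lambda^kr$ with $\lambda<1$.

**Definition 3.** A GRU is an *$\varepsilon$-model* of (3) if there is $k_0$ such that $|y(k)-y_p(k)|\le\varepsilon$ for all $k\ge k_0$, all input sequences, and all initial states of both systems.

## 3. Approximation properties of single-layer GRUs

The first result shows that the certificate excludes no plant, even when a fixed margin is required.

**Theorem 1.** *Let (3) be δISS and $0<\varepsilon\le1/10$. Then (3) has a single-layer $\varepsilon$-model with $\nu\le-1/2$. If the plant is exponentially δISS, the size of this model can be taken to be at most*

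*i. $\varepsilon^{-C}$, if $F$ and $h$ are Lipschitz;*

*ii. $\ell^{\,C}$, if $F$ and $h$ are real-analytic on neighbourhoods of their domains.*

*Proof.* See Appendix A. ∎

**Remark 1.** Claim ii applies to every exponentially δISS GRU, certified or not. In this asymptotic sense the suggestion of [1] is correct. However, $C$ depends on the plant. Section 5.1 shows that, at a fixed accuracy, the required size can be exponential in the number of neurons of the plant.

## 4. Approximation properties of deep GRUs

We now ask whether the gap between claims i and ii is real, and whether additional layers close it.

**Definition 4.** Fix an initial state, a horizon $T\ge 1$, and inputs $u(0),\dots,u(T-1)$ that depend affinely on $s\in[-1,1]$ and satisfy Assumption 1. The function $g(s)=y(T)$ is a *response* of horizon $T$. We denote by $\operatorname{osc}_\varepsilon(g)$ the largest $p$ for which there are points $s_0<\dots<s_p$ at which $g$ is alternately $\ge\varepsilon$ and $\le-\varepsilon$. It is $0$ if there are none.

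**Theorem 2.** *Let $g$ be a response of horizon $T$ of a GRU with $M$ layers, and let $0<\varepsilon\le1$.*

*i. If the GRU is certified, then*
$$\operatorname{osc}_\varepsilon(g)\le\big(CNB^2T^{13}\big)^{2M}(B+\ell).\tag{4}$$

*ii. Let $R,\mu\ge1$. Suppose that in every layer $\|U_r\|,\|U_z\|,\|U_f\|\le R$, and that any two trajectories of the layer in $\mathcal X$, with a common unity-bounded input, satisfy $\|x_a(k)-x_b(k)\|\le\mu\|x_a(0)-x_b(0)\|$. Then*
$$\operatorname{osc}_\varepsilon(g)\le\big(CNB^2T^3\mu^2R^{12}\big)^{M}(B+\ell).\tag{5}$$

*Proof.* See Appendix B. ∎

Claim i is not a special case of claim ii, because (2) allows $U_f$ to be arbitrarily large when $U_r$ is small. The forget gate can then act as a second hidden layer. Section 5.2 shows that the resulting exponent $2M$ is optimal.

Consider now the plant

$$\xi^+=\tfrac14|\xi|+\tfrac12u,\qquad y_p=\xi.\tag{6}$$

Since $|\xi|/4=\xi/4+\max(0,-\xi/2)$, it is a first-order lag under proportional feedback through a one-sided actuator. It contracts with rate $1/4$. Let $S_M(\varepsilon)$ be the least size of a certified $\varepsilon$-model of (6) with at most $M$ layers.

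**Theorem 3.** *Let $0<\varepsilon\le1/10$.*

*i. Plant (6) has a single-layer $\varepsilon$-model with two neurons and size $O(\ell)$, whose state update is a contraction of $\mathcal X$ with rate $3/4$.*

*ii. For every $M\ge1$,*
$$c\,\ell^{-4}\,\varepsilon^{-1/(21M)}\le S_M(\varepsilon)\le\ell^{\,C}\varepsilon^{-C/M}.\tag{7}$$
*For $M\ge3$, the last factor can be replaced by $\varepsilon^{-4/M}$.*

*Proof.* See Appendix B. ∎

The network in claim i is contractive in the very norm used by (2). Requiring the certificate nonetheless raises the size from $O(\ell)$ to $e^{\Theta(\ell/M)}$, up to powers of $\ell$. Taking logarithms in (7) gives the depth at which this price disappears.

**Corollary 1.** *For each $a>0$ there is $c_a>0$ such that a certified $\varepsilon$-model of (6) with size at most $\ell^a$ has at least $c_a\ell/\log\ell$ layers. Conversely, $\lceil\ell/\log\ell\rceil$ layers allow size $\ell^{\,C}$.*

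**Remark 2.** The lower bound does not depend on the particular form of (2). Using (5) instead of (4) in its proof gives $S\ge\ell^{-C}\varepsilon^{-c/M}$ for every class of GRUs in which $R,\mu\le S^a$, with $c,C$ now depending on $a$. This includes layers that contract in the Euclidean norm and have bounded spectral norms, for which $R,\mu=O(\sqrt N)$. The proof of (5) also applies with $z\equiv0$ and $f\equiv1$. It therefore covers stacks of the stable tanh networks of [6].

**Remark 3.** The smoothness of the activations is essential. Plant (6) is realized exactly by the ReLU network $x_{1,2}^+=\max\big(0,\pm(\tfrac14x_1+\tfrac14x_2+\tfrac12u)\big)$ with $\xi=x_1-x_2$. Its recurrent matrix has norm $1/2$.

When the depth is unrestricted, the truncation argument of [6, 10] can be carried out inside the certified class.

**Proposition 1.** *Let the plant be any GRU with $M_0$ layers and size $S$, and let $0<\varepsilon\le 1/10$. Suppose that, for every input, changing its initial state changes $y_p(T)$ by at most $\varepsilon/2$. Then it has a certified $\varepsilon$-model with at most $4M_0T+1$ layers and size $\operatorname{poly}(S,T,n_u,\ell)$.*

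*Proof.* See Appendix B. ∎

## 5. Illustrative examples

Both examples use, for odd $q\ge3$, the function
$$Z_q(s)=2\sum_{j=1}^q(-1)^j\phi(2qs+2q-4j+2).$$

**Lemma 2.** *If $g,\tilde g$ are continuous and $|\tilde g-Z_q\circ g|\le1/2$, where $Z_q\circ g$ denotes composition, then $\operatorname{osc}_1(\tilde g)\ge q\operatorname{osc}_1(g)$.*

*Proof.* At $s_l=-1+2l/q$, $0\le l\le q$, the arguments of $\phi$ are $4(l-j)+2$. Replacing $\phi$ by the sign gives the value $2(-1)^l$, with an error of at most $8\sum_{m\ge1}e^{4-8m}<1/4$. Each time $g$ crosses $[-1,1]$ it visits $s_0,\dots,s_q$ in increasing or decreasing order. At these visits $\tilde g$ alternates $q$ times. ∎

### 5.1. An exponential gap at constant accuracy

**Proposition 2.** *For every $n\ge1$ there is an exponentially δISS single-layer GRU, with $3n$ neurons and integer weights of modulus at most $24$, all of whose certified $\tfrac12$-models with $M$ layers have size at least $c\,n^{-4}\,3^{n/(7M)}$.*

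*Proof.* Take neurons $x_{i,j}$ with $1\le i\le n$ and $1\le j\le3$. Put $s_0=u$, $s_i=2\sum_j(-1)^jx_{i,j}$, $y_p=s_n$, and
$$x_{i,j}^+=zx_{i,j}+(1-z)\phi(6s_{i-1}+8-4j),\qquad z=\sigma(-4).$$
With $f\equiv1/2$, this is a GRU with the stated weights. It is a cascade of contractions with Lipschitz couplings, hence exponentially δISS.

We have $|s_i^+-Z_3(s_{i-1})|\le12z<1/2$. Apply zero input for $k_0$ steps, then the input $s$, then zero again. By Lemma 2, the resulting response of horizon $n$ has $\operatorname{osc}_1\ge3^n$. The corresponding response of a $\tfrac12$-model has $\operatorname{osc}_{1/2}\ge3^n$. Then (4) gives $(CS^7n^{26})^M\ge3^n$. ∎

### 5.2. Optimality of the exponent

**Proposition 3.** *For every $M\ge 1$ and odd $q\ge3$, there is a certified GRU with $M$ layers of $2q+1$ neurons and $B=O(\log q)$, having a response of horizon $M+1$ with $\operatorname{osc}_1\ge q^{2M}$.*

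*Proof.* Let $a=1/(20q^3)$, and let all update gates equal $a/10$. Each layer reads a scalar $s$ and has three kinds of neurons.

- The neurons $\alpha_1,\dots,\alpha_q$ have candidate states $\phi(2qs+2q-4j+2)$. Put $\tilde s=2\sum_j(-1)^j\alpha_j$.
- The neurons $\beta_1,\dots,\beta_q$ have candidate state and initial value $\phi(1)$, so they are constant. Their forget gates are $f_j=\sigma(2(2q\tilde s+2q-4j+2))$.
- The neuron $o$ has candidate state
$$\phi\Big(2a\sum_j(-1)^j\big(2f_j\beta_j/\phi(1)-1\big)\Big)=\phi(aZ_q(\tilde s)).$$

The first layer reads $u$, each later layer reads $o/a$ from the preceding one, and $y=o^M/a$. We have $U_z=0$, $\|U_f\|=8q^2$ and $\|U_r\|\le6qa$. Hence $\nu\le6qa(2q^2+1)-1<0$.

Moreover, $|\tilde s^+-Z_q(s)|\le1/2$ and $|o^+/a-Z_q(\tilde s)|\le1/2$. Take $u(0)$ as the parameter of the response and apply Lemma 2 twice per layer. ∎

## 6. Conclusions

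The condition of [1] is compatible with arbitrarily accurate modeling of every continuous δISS plant on a box. Its price is paid in depth. With a fixed number of layers, certification can increase the size of a model exponentially, even for a scalar contraction. With a depth proportional to the settling time, the increase is polynomial.

The lower bounds are asymptotic and concern the worst-case error, so they do not contradict the experiment in [1]. They rely on counting the logarithm of the weights as part of the size, and the two constants in the exponents of (7) do not match. Conditions that admit exponentially large recurrent weights or transient amplification are not covered. By Remark 2, a stability condition that avoids the price for (6) at fixed depth must admit superpolynomial values of one of the two.

## Appendix A. Proofs for single-layer GRUs

**Lemma 3.** *Given $d,D,B\ge 1$ and $\eta\in(0,1/2)$, there are $\tau\in(0,1]$ and $b_0>0$ with the following property. Every polynomial in $d$ variables, of degree at most $D$ in each and with coefficients bounded by $e^B$, is within $\eta$ on $[-2,2]^d$ of a sum*
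$$\sum_{\alpha\in\{0,\dots,D\}^d}c_\alpha\,\sigma(\tau\alpha'v-b_0).$$
*Both $b_0$ and $\log|c_\alpha|$ are at most $\operatorname{poly}(d,D,B,\log(1/\eta))$.*

*Proof.* Replace each $v_i$ by $(e^{\tau v_i}-1)/\tau=v_i+O(\tau)$. The polynomial has Lipschitz constant $e^{\rm poly}$ on $[-3,3]^d$, so $\tau=e^{-\rm poly}$ makes the error at most $\eta/2$. The result is a combination of the functions $e^{\tau\alpha'v}$ with coefficients bounded by $e^{\rm poly}$. Finally, use $|e^{b_0}\sigma(t-b_0)-e^t|\le e^{2t-b_0}$. ∎

**Lemma 4.** *Consider the recursion*
$$p^+=U(f\circ p)+Wu+b,\qquad f=\sigma(W_fu+b_f),\qquad p(0)=0,$$
*with $\|U\|\le1/2$ and $\|[W\ b]\|\le1$. For $a\in(0,1/2]$, take the layer with this forget gate and with $U_r=U$, $W_r=aW$, $b_r=ab$, $z\equiv a^3$. It has $\nu\le-1/2$, and $\|x(k)/a-p(k)\|\le11a^2$ for all $k\ge k_0(a)$.*

*Proof.* The bound on $\nu$ holds since $U_f=U_z=0$. We have $\|p\|\le2$, and $x^+$ is within $2a^3$ of the candidate state. Using $|\phi(t)-t|\le|t|^3/3$, we get
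$$\|x^+-ap^+\|\le2a^3+\tfrac12\|x-ap\|+\tfrac83a^3.$$
Hence $\|x(k)-ap(k)\|\le10a^3+2^{-k}$. ∎

The next lemma is the step through which stability enters the complex-analytic estimates.

**Lemma 5.** *Let $L,\mu\ge1$. For $0\le k<T$, let $\Psi_k(e,\theta)$ be holomorphic and bounded by $L$ on $\|(e,\theta)\|<1/L$, with $\Psi_k(0,0)=0$. Suppose that all products of consecutive matrices $A_k=\partial_e\Psi_k(0,0)$ have norm at most $\mu$. If*
$$\gamma\le\frac1{3\mu TL^3},\qquad\|\theta_k\|\le\gamma^2,$$
*then the recursion $e_{k+1}=\Psi_k(e_k,\theta_k)$, $e_0=0$, is well defined and $\|e_k\|\le\gamma$ for $k\le T$.*

*Proof.* By Cauchy's estimate on complex lines, the Taylor term of degree $j$ at $(e,\theta)$ has norm at most $L(L\|(e,\theta)\|)^j$. While $\|e_k\|\le\gamma$, we therefore have $e_{k+1}=A_ke_k+d_k$ with
$$\|d_k\|\le L^2\gamma^2+2L^3\gamma^2\le3L^3\gamma^2 .$$
By induction, $\|e_{k+1}\|\le3\mu TL^3\gamma^2\le\gamma$. ∎

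**Proof of Theorem 1.** We approximate the plant by a state-affine system, as in [8] but with quantitative control, and realize that system through the forget gates.

*Step 1: truncation.* Choose $T$ so that resetting the plant to $0$ at time $k-T$ changes $y_p(k)$ by at most $\varepsilon/4$. In cases i and ii take $T=\lceil C\ell\rceil$, with $C\ge1$.

Let $u_1,\dots,u_T$ be the last $T$ inputs in chronological order. Put $d=n+n_u$ and $Q=[-1,1]^d$. For $w=(\xi,u)\in Q$ define
$$g_T(w)=h(F(w)),\qquad g_t(w)=g_{t+1}(F(w),u_{t+1}).$$
The truncated output is $g_1(0,u_1)$.

*Step 2: a state-affine recursion.* Let $\Pi g=\sum_jg(w_j)\pi_j$ be either the tensor Bernstein operator or tensor Chebyshev interpolation on $Q$, of degree $D$ in each variable. Put $\Lambda=\max_Q\sum_j|\pi_j|$. Let $E$ be the supremum of $|\Pi g_t-g_t|$ over $Q$, over $t$ and over all inputs. Define
$$p_{1,j}=\pi_j(0,u_1),\qquad p_{t+1,j}=\sum_i\pi_j(F(w_i),u_{t+1})\,p_{t,i},\qquad m_t=\sum_jp_{t,j}\,g_t(w_j).$$
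Then $\sum_j|p_{t,j}|\le\Lambda^t$, and
$$m_1=(\Pi g_1)(0,u_1),\qquad m_{t+1}=\sum_ip_{t,i}\,(\Pi g_{t+1})(F(w_i),u_{t+1}).$$
Hence $|m_{t+1}-m_t|\le\Lambda^tE$. It follows that $m_T=\sum_jh(F(w_j))p_{T,j}$ is within $T\Lambda^TE$ of the truncated output.

*Step 3: choice of $D$.* We make $T\Lambda^TE\le\varepsilon/4$. For the Bernstein operator $\Lambda=1$. The functions $g_t$ are equicontinuous for fixed $T$, so $E\to0$ as $D\to\infty$. In case i they have a common Lipschitz constant, so $E\le CD^{-1/2}$ and $D=\lceil(CT/\varepsilon)^2\rceil$ suffices.

In case ii use Chebyshev interpolation, for which $\Lambda\le(D+1)^d$ [17, Theorem 15.2]. Apply Lemma 5 along the real trajectory $\xi_1=F(w),\xi_2,\dots$ that defines $g_t(w)$. Take $\Psi_0=F(w+\theta)-F(w)$ and, for $k\ge1$, $\Psi_k=F(\xi_k+e,u_{t+k})-F(\xi_k,u_{t+k})$. Here $L$ and $\mu$ depend only on the plant. Thus $g_t$ extends holomorphically, with a uniform bound, to the complex $(c/T^2)$-neighbourhood of $Q$.

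A function bounded by $G$ in the Bernstein ellipse of parameter $\varrho$ has interpolation error at most $4G\varrho^{-D}/(\varrho-1)$ [17, Theorem 8.2]. Applying this one variable at a time gives $E\le C\Lambda T^2e^{-cD/T^2}$. So $D=\lceil CT^4\rceil$ suffices.

*Step 4: realization.* Add an index $*$, with $F(w_*):=0$, and let $p_0$ be the corresponding unit vector. Then $p_t=A(u_t)p_{t-1}$, where the row $*$ of $A$ is zero. The entries of $A$ are polynomials of degree at most $D$ in each variable, bounded by $\Lambda$ on the cube. Their coefficients are therefore at most $e^{CD}$.

By Lemma 3, replace $A(u)$ by
$$\hat A(u)=\sum_\alpha\sigma(\tau\alpha'u-b_0)A_\alpha ,\qquad \alpha\in\{0,\dots,D\}^{n_u}.$$
An accuracy $e^{-\operatorname{poly}(T,D,\ell)}$ changes $m_T$ by at most $\varepsilon/4$.

Take states $P_{t,j,\alpha}$, $0\le t\le T$, with forget gates $f_\alpha=\sigma(\tau\alpha'u-b_0)$ and dynamics
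$$P^+_{0,j,\alpha}=p_{0,j},\qquad P^+_{t,j,\alpha}=\omega\sum_{i,\tilde\alpha}(A_{\tilde\alpha})_{ji}\,f_{\tilde\alpha}\,P_{t-1,i,\tilde\alpha}.$$
Choose $\omega=e^{-\rm poly}$ so that the recurrent matrix has norm at most $1/2$. For $k>T$,
$$P_{T,j,\alpha}(k)=\omega^T\big(\hat A(u(k-1))\cdots\hat A(u(k-T))\,p_0\big)_j .$$
Realize this recursion by Lemma 4, with output weights $h(F(w_j))\,\omega^{-T}/a$ on the neurons $(T,j,0)$, $j\neq *$. A choice $a=e^{-\rm poly}$ adds an error of at most $\varepsilon/4$.

The network has $N\le2(T+1)(D+1)^{d+n_u}$ and $B\le\operatorname{poly}(T,D,\ell)$. All claims follow. ∎

## Appendix B. Proofs for deep GRUs

For an interval $I$ with centre $c_I$ and half-length $r_I$, let $\Delta(I)$ be the closed complex disc with centre $c_I$ and radius $16r_I$. Note that $J\subseteq I$ implies $\Delta(J)\subseteq\Delta(I)$.

**Lemma 6.** *Let $a_1,\dots,a_m$ be holomorphic on $\Delta(I)$, real on $I$, and bounded by $e^B$, with $B\ge2$. For $\delta\in(0,1]$, the interval $I$ can be split into at most $CmB^2/\delta$ intervals $J$ such that*
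$$|a_l(s)-a_l(c_J)|\le\delta\,(1+|a_l(c_J)|)\qquad\text{for all } s\in\Delta(J)\text{ and all } l.$$

*Proof.* Rescale so that $I=[-1,1]$, and put $g_l=a_l-\mathrm i$. Then $|g_l|\ge1$ on $I$ and $|g_l|<e^{2B}$ on $\Delta(I)$. By Jensen's formula, $g_l$ has at most $3B$ zeros in $|s|\le8$. Let $Z$ be the multiset of these zeros, over all $l$.

Landau's lemma [18, §3.9, Lemma α] states the following. If $g$ is holomorphic and $|g/g(0)|<e^{H}$ on $|s|\le r$, with $H>1$, then on $|s|\le r/4$
$$\Big|\frac{g'(s)}{g(s)}-\sum_{\zeta}\frac1{s-\zeta}\Big|\le\frac{CH}{r},$$
where the sum runs over the zeros with $|\zeta|\le r/2$. Therefore, for an absolute $C_0\ge1$,
$$\Big|\frac{g_l'(s)}{g_l(s)}\Big|\le\rho(s):=C_0B+\sum_{\zeta\in Z}\frac1{|s-\zeta|}\qquad(|s|\le4).$$

On $|s|\le8$ we have $|a_l'|\le e^B/8$. Since $|g_l|\ge 1$ on $I$, every $\zeta\in Z$ is at distance at least $e^{-B}$ from $I$. Hence $\int_I|s-\zeta|^{-1}ds\le CB$ and $\int_I\rho\le CmB^2$. Split $I$ into at most $CmB^2/\delta$ intervals $J$ with $\int_J\rho\le\delta/64$.

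Fix $J$ and put $t=r_J\rho(c_J)$. Since $|c_J-\zeta|\ge1/\rho(c_J)$, we have $\rho\ge\rho(c_J)/(1+t)$ on $J$. Thus $2t/(1+t)\le\delta/64$, and so $t\le\delta/64$.

For $s\in\Delta(J)$ this gives $|s-c_J|\le\delta/(4\rho(c_J))$. In particular $|s|\le2$ and $\rho(s)\le2\rho(c_J)$. Integrating $g_l'/g_l$ along the segment from $c_J$ to $s$, we get $|\log(g_l(s)/g_l(c_J))|\le\delta/2$. Therefore $|g_l(s)-g_l(c_J)|\le\delta|g_l(c_J)|$, which implies the claim. ∎

**Lemma 7.** *Let $\psi\in\{\sigma,\phi\}$ and $H\ge1$, and let $\bar a,t$ be real with $|t|\le H$. The function*
$$(\theta,e)\mapsto\psi\big(\bar a+(1+|\bar a|)\theta+t+e\big)$$
*is holomorphic and bounded by $2$ for $|\theta|\le1/(10H)$ and $|e|\le1/10$. If both radii are multiplied by $\kappa\le1$, it differs from its value at the origin by at most $4\kappa$.*

*Proof.* If $|\bar a|\le4H$, the argument has imaginary part at most $0.6<\pi/4$ in modulus. Otherwise its real part is at least $2$ in modulus. On both regions $\sigma$ and $\phi$ are holomorphic and bounded by $2$. The last claim is Schwarz's lemma. ∎

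**Proof of Theorem 2.** Call a partition of $[-1,1]$ *good* for a family of functions of $s$ if, for each of its intervals $I$, every function extends holomorphically from $I$ to $\Delta(I)$ with modulus at most $16$. The trivial partition is good for the inputs. We refine it layer by layer, so that it becomes good for the states of the layer at all times $0,\dots,T$.

Fix a layer and an interval $I$ of a partition that is good for the input $v$ of the layer. The components of
$$a_\star(k,s)=W_\star v(k,s)+b_\star,\qquad\star\in\{z,r,f\},$$
are holomorphic and bounded by $17e^B$ on $\Delta(I)$. On a subinterval, a bar denotes the value at its centre. After applying Lemma 6 we can write
$$a_\star=\bar a_\star+(1+|\bar a_\star|)\circ\theta_\star,\qquad\|\theta_\star\|\le\delta .\tag{8}$$

*Claim ii.* Apply Lemma 6 to the at most $3NT$ components of $a_z,a_r,a_f$, with $\delta=\gamma^2$. Let $\Psi_k(e,\theta)$ be the update (1) at the state $\bar x(k)+e$ and the inputs (8), minus $\bar x(k+1)$.

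Let $\|(e,\theta)\|<c/R^2$. By Lemma 7 with $H=R$, both gates are within $40c/R$ of their central values. Hence $U_r(f\circ x)$ is within $81c$ of its central value, which has norm at most $R$. For small $c$, Lemma 7 applies to $\phi$ as well, and $\Psi_k$ is holomorphic and bounded by $10$.

The matrices $A_k$ are the Jacobians along a real trajectory, so their products are bounded by $\mu$. Lemma 5 applies with $L=CR^2$ and $\gamma=c/(\mu TR^6)$. The states thus extend holomorphically, within $\gamma$ of their central values. The number of intervals has been multiplied by at most $CNB^2T^3\mu^2R^{12}$.

*Claim i.* Here $U_f$ may be large, and we subdivide twice. With $a_z,a_r$ as in (8), put
$$G_k(x,w,\theta)=z\circ x+(1-z)\circ\phi(a_r+w),\qquad z=\sigma(a_z+U_zx).$$
Let $\mathcal N_\kappa$ be the convex set of complex $(x,w,\theta)$ such that $x$ is within $\kappa$ of $\mathcal X$, $w$ is within $\kappa$ of the real cube of radius $2$, and $\|\theta\|<\kappa$.

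By Lemma 1 and Lemma 7 with $H=2$, $G_k$ is holomorphic and bounded by $9$ on $\mathcal N_{1/20}$. By Cauchy's estimate, it is Lipschitz on $\mathcal N_{1/40}$ with an absolute constant. Let $\gamma=c\,T^{-4}$, with $c$ sufficiently small.

*First subdivision.* Let $x^0$ be the trajectory of the layer with $U_r$ replaced by $0$, for the same input and initial state. Apply Lemma 6 to $a_z$ and $a_r$ with $\delta=\gamma^4/4$. The maps
$$\Psi_k(e,\theta)=G_k(\bar x^0(k)+e,0,\theta)-\bar x^0(k+1)$$
satisfy Lemma 5 with $L=40$ and, by Lemma 1, with $\mu=1$. Hence, on the disc of each new interval, $x^0$ is holomorphic and within $\gamma^2/2$ of its central value.

*Second subdivision.* The functions $a_f^0=a_f+U_fx^0$ are now holomorphic and bounded by $19e^B\le e^{3B}$ on these discs. Apply Lemma 6 again, to $a_z$, $a_r$ and $a_f^0$, with $\delta=\gamma^2$. From here on, bars refer to the new centres, $G_k$ is defined with them, and $\theta_f$ parametrizes $a_f^0$ as in (8). We have $x^0=\bar x^0+\theta_0$ with $\|\theta_0\|\le\gamma^2$.

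Put $K=\max(1,\|U_f\|)$, so that $K\|U_r\|\le4$ by Lemma 1. Put $p=K(x-x^0)$. For real $s$, Lemma 1 gives
$$\|x^+-x^{0,+}\|\le\|x-x^0\|+\|U_r\|,$$
and hence $\|p(k)\|\le4T$. The dynamics of $p$ are
$$
\begin{gathered}
x=x^0+p/K,\qquad f=\sigma\big(a_f^0+(U_f/K)\,p\big),\qquad w=U_r(f\circ x),\\
p^+=K\big[G_k(x,w,\theta)-G_k(x^0,0,\theta)\big].
\end{gathered}\tag{9}
$$
Set $p=\bar p+e$, and let $\Psi_k=p^+-\bar p^+$, regarded as a function of $e$ and of $(\theta_z,\theta_r,\theta_f,\theta_0)$.

Suppose that all these variables have norm less than $\kappa/(40T)$, with $\kappa=1/500$. Lemma 7 with $H=4T$ gives $\|f-\bar f\|\le4\kappa$. Moreover $\|x-\bar x\|\le\kappa/20$, so $\|w-\bar w\|\le10\kappa<1/40$. Both arguments of $G_k$ in (9) therefore lie in $\mathcal N_{1/40}$, and
$$\|p^+\|\le CK\big(\|x-x^0\|+\|w\|\big)\le C\big(\|p\|+K\|U_r\|\big)\le CT.$$
This bound does not depend on $K$.

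If $\Phi$ is the state update of the layer at the central input, then $\Psi_k(e,0)=K[\Phi(\bar x+e/K)-\Phi(\bar x)]$. So $A_k$ is the Jacobian of $\Phi$, and $\|A_k\|\le1$ by Lemma 1. Lemma 5 applies with $L=CT$ and $\mu=1$. Thus $p$, and with it $x=x^0+p/K$, extends holomorphically to each disc, with $\|x\|\le2$.

The two subdivisions multiply the number of intervals by at most
$$\frac{CNTB^2}{\gamma^4}\cdot\frac{CNTB^2}{\gamma^2}\le(CNB^2T^{13})^2.$$

*Counting.* In both cases, let $P$ be the number of intervals after the last layer. On each disc $\Delta(I)$ the response is holomorphic and bounded by $3e^B$. Its Taylor polynomial of degree $D=\lceil B+\ell\rceil$ approximates it on $I$ within $e^B16^{-D}<\varepsilon$.

This real polynomial has alternating signs at the points of Definition 4 that lie in $I$. There are thus at most $D+1$ of them in each interval. Hence $\operatorname{osc}_\varepsilon(g)\le P(D+1)$, which gives (4) and (5). ∎

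For the upper bounds we use *circuits* whose inputs are $u(k-1),\dots,u(k-T)$. A circuit has $m$ stages of at most $w$ gates each. A gate is either $\sigma$ or $\phi$ of an affine function of the preceding stage, or a product of at most $d$ such affine functions, each taking values in $[-1,1]$. A product with one factor copies a value. The output is an affine function of the last stage.

**Lemma 8.** *If the coefficients of a circuit are bounded by $e^{B}$, its output is reproduced within $\varepsilon\le 1/2$, after a transient, by a certified GRU with $m+1$ layers and at most $Tn_u+mw2^d$ neurons. The logarithms of its weight norms are at most $\operatorname{poly}(T,n_u,m,d,B,\log w,\ell)$.*

*Proof.* Apply Lemma 4 to the delay line $p_1^+=u$, $p_{t+1}^+=p_t/4$, with $f\equiv1/2$. This gives a first layer from which the last $T$ inputs can be read linearly, within any $\eta$, using weights $e^{O(T+\log(1/\eta))}$.

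By Lemma 3 with $D=1$, replace each product by $2^d$ sigmoids, also within $\eta$. Each exact stage has Lipschitz constant $e^{\rm poly}$ as long as the factors stay in $[-2,2]$. So $\eta=e^{-\rm poly}$ keeps them there and makes the total error at most $\varepsilon/2$.

The result is a feedforward tanh network with $m$ hidden layers and weight norms $e^{\rm poly}$. Realize each hidden layer by (1) with $U_r=U_z=U_f=0$ and a constant update gate $z$. Then $\nu=-1$, and the new state is within $2z$ of the candidate state. By the stacking rule $v^i=x^{i-1,+}$, these layers add no delay. A choice $z=e^{-\rm poly}$ adds an error of at most $\varepsilon/2$. ∎

**Proof of Theorem 3.**

*Claim i.* Let $a=\sqrt{\varepsilon/13}$ and $z=1/K=a^3$. For $j=1,2$ put
$$x_j^+=zx_j+(1-z)\,\phi\Big(\tfrac a2u+\tfrac14\sigma(Kx_1)x_1-\tfrac14\sigma(-Kx_2)x_2\Big),\qquad y=x_1/a.$$
This is a GRU of size $O(\ell)$. The derivative of $x\sigma(\pm Kx)$ is at most $1+1/e$ in modulus. So the update has Lipschitz constant at most $z+(1+1/e)/2\le3/4$.

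We have $\sigma(Kx)-\sigma(-Kx)=\phi(Kx/2)$ and $\big|x\phi(Kx/2)-|x|\big|\le1/K$. Hence the update maps $(a\xi,a\xi)$ to within $2z+a^3/3+1/(4K)\le3a^3$ of $(a\xi^+,a\xi^+)$. By contraction, $|y-\xi|\le13a^2=\varepsilon$ after a transient.

*Lower bound.* Start the plant at $0$ and apply zero input for $k_0$ steps. Then restart the clock, put $A_k=8^{1-k}/2$, and apply
$$u(0)=s,\qquad u(k)=-A_k/4\quad(k\ge1).$$
The state of the model at the new time $0$ does not depend on $s$. We have $\xi(1)=s/2$ and $\xi(k+1)=|\xi(k)|/4-A_{k+1}$. So $\xi(k+1)=A_{k+1}$ where $\xi(k)=\pm A_k$, and $\xi(k+1)=-A_{k+1}$ where $\xi(k)=0$. By induction, $\xi(T)$ alternates $2^{T-1}$ times between $\pm A_T$ as $s$ ranges over $[-1,1]$.

Let $T$ be the largest integer with $A_T\ge2\varepsilon$. Then $T\le C\ell$ and $2^{T-1}\ge\varepsilon^{-1/3}/4$. The corresponding response of any $\varepsilon$-model has $\operatorname{osc}_\varepsilon\ge2^{T-1}$. By (4),
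$$\tfrac14\varepsilon^{-1/3}\le(CS^3\ell^{13})^{2M}(S+\ell)\le(CS^7\ell^{27})^M,$$
which gives the first inequality in (7).

*Upper bound.* For $M\le2$ use Theorem 1.i. For $M\ge3$ we first approximate $L$ steps of (6) by two circuit stages.

Given an initial state $\xi\in[-1,1]$ and inputs $u_1,\dots,u_L$, define, for words $\iota\in\{\pm1\}^t$ with $t<L$,
$$\xi^{\varnothing}=\xi,\qquad\xi^{(\iota,\pm)}=\pm\tfrac14\xi^\iota+\tfrac12u_{t+1},\qquad P_\varnothing=1,\qquad P_{(\iota,\pm)}=P_\iota\,\sigma(\pm K\xi^\iota).$$
Each $\xi^\iota$ is an affine function of $(\xi,u_1,\dots,u_L)$ with values in $[-1,1]$. The numbers $P_\iota$ are the probabilities of a random word, built one sign at a time.

Given $\iota$, the next sign times $\xi^\iota$ differs from $|\xi^\iota|$, in expectation, by $2|\xi^\iota|\sigma(-K|\xi^\iota|)\le1/K$. The expected distance $d_t$ from the true state after $t$ steps therefore satisfies $d_{t+1}\le(d_t+1/K)/4$. Hence $\sum_{|\iota|=L}P_\iota\xi^\iota$ lies in $[-1,1]$ and is within $1/K$ of the true state after $L$ steps.

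The first stage computes the values $\sigma(\pm K\xi^\iota)$. The second computes the $2^L$ products $P_\iota\xi^\iota$, each with $L+1$ factors. Both stages copy the values needed later.

Now put
$$T=\lceil\log_4(3/\varepsilon)\rceil,\qquad J=\min\{T,\lfloor(M-1)/2\rfloor\},\qquad L=\lceil T/J\rceil,\qquad K=3J/\varepsilon.$$
Chain $J$ such blocks over the last $JL\le2T$ inputs, starting from $\xi=0$. Truncation costs at most $4^{-T}\le\varepsilon/3$, and the blocks cost at most $J/K=\varepsilon/3$.

Lemma 8, with accuracy $\varepsilon/3$, gives a certified $\varepsilon$-model with $2J+1\le M$ layers, $N\le CT^24^L$ and $B\le\operatorname{poly}(\ell)$. If $J=T$, then $L=1$. Otherwise $J\ge M/4$, so $4^L\le48\,\varepsilon^{-4/M}$. ∎

**Proof of Proposition 1.** Unroll the last $T$ steps of the plant from the zero state, at a cost of at most $\varepsilon/2$. One step of one layer takes four circuit stages with $d=2$. They compute, in order, the gates, the products $f\circ x$, the candidate state $r$, and the products $z\circ x$ and $(1-z)\circ r$. Each stage also copies the states, gates and inputs needed later, so it has $O(S+Tn_u)$ gates. Apply Lemma 8 with accuracy $\varepsilon/2$. ∎
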